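# Embedding Hitting Times with Relative Error: A Tight Exponent of 2/5 for Inner-Product Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Affinity-aware graph networks estimate random-walk hitting times by inner products of node embeddings of logarithmic dimension. The error of these estimates is bounded in terms of the largest hitting time in the graph. We determine the cost of asking for relative error instead. For connected, undirected, unweighted graphs with $M$ edges and $2\le\kappa\le M$, the worst-case dimension needed to approximate all hitting times by inner products within a factor $\kappa$ is $(M/\kappa)^{2/5}$, up to factors polylogarithmic in $M$. The lower bound applies to every choice of embedding and holds already on a path. The upper bound holds on every such graph and extends to relative error $\epsilon$. For simple graphs on $n$ vertices and a constant factor, the worst-case dimension is therefore $n^{4/5}$ up to logarithms, whereas commute times need only $O(\log n)$ dimensions. A polynomial lower bound remains when only the hitting times along edges are required.

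## 1 Introduction

Random walks provide natural measures of affinity between the nodes of a graph. Velingker, Sinop, Ktena, Veličković and Gollapudi [1] use two of them, effective resistances and hitting times, as edge features in message passing networks. To compute the features at scale, they project the resistive embedding to $O(\epsilon^{-2}\log n)$ dimensions and read both quantities off inner products of the projected vectors.

The two quantities come with different guarantees. Effective resistances, and hence commute times, are recovered with relative error $O(\epsilon)$. Hitting times are recovered with additive error $3\epsilon H_{\max}$, where $H_{\max}$ is the largest hitting time in the graph [1, Theorem 4.4]. This can be a serious loss. On an $n$-vertex path, $H_{\max}=(n-1)^2$, while the hitting times along edges lie between $1$ and $2n-3$. We ask whether a better embedding, possibly learned or tailored to the graph, can give hitting times a relative guarantee too.

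**Contributions:** We show that this requires polynomial dimension, and we find the exponent. Consider connected undirected graphs on $n$ vertices whose edge weights are at least $1$ and sum to $M$. For $2\le\kappa\le M$, the worst-case dimension for approximating all hitting times by inner products within a factor $\kappa$ is
$$\min\{\,n,\ (M/\kappa)^{2/5}\,\},$$
up to powers of $\log M$ (Corollary 5.9). For unweighted graphs with $M$ edges it is $(M/\kappa)^{2/5}$, up to the same factors.

The lower bound (Theorem 4.2) holds on every graph with a sufficiently long pendant path. It implies that in polylogarithmic dimension the best worst-case factor is $M/\operatorname{polylog}M$. A factor $O(M)$ is already achieved by reporting the commute time and ignoring direction. Since the networks of [1] use hitting times only along edges, we also prove a lower bound of $\Omega((M/\kappa^2)^{1/7}/\log M)$ for that easier task, on simple unweighted graphs (Theorem 4.3).

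The matching upper bound (Theorem 5.8) shows that no graph is much harder than a path with the same total weight. In particular, for fixed $\epsilon$, every connected simple graph has an embedding of dimension $n^{4/5}\operatorname{polylog}n$ with relative error $\epsilon$ on all pairs. All of our results concern inner-product decoders, the class containing the estimator of [1]. We do not claim lower bounds for arbitrary data structures or a near-linear-time construction.

## 2 Related Work

The closest work is [1], which combines Tetali's formula for hitting times [3] with the random projection of Spielman and Srivastava [2]. Resistance sketches have since been improved by Jambulapati and Sidford [7] and, on expanders, by Dwaraknath et al. [8]. A relative approximation of resistances does not give one for hitting times, because Tetali's formula subtracts nearly equal terms. Other work computes individual hitting times with linear solvers [9], estimates them locally [10], or approximates their stationary averages [11]. Flora et al. [12] study the expressivity lost by truncating positional encodings. To our knowledge, neither a polynomial lower bound nor a sublinear upper bound was previously known for the dimension of relative-error embeddings of all hitting times.

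Our question is one of entrywise low-rank approximation. For additive error, the standard tools are Alon's bound for perturbed identity matrices [13] and random projection of a bounded factorization [14, 15]. Recent dimension lower bounds for embeddings treat reachability through sign rank [16] and maximum inner product similarity through approximate rank [17]. In our problem each entry has its own tolerance, and the exponent is determined by how many small entries a row can contain.

The construction borrows several ideas. Ordering vertices by their average hitting time goes back to Coppersmith, Tetali and Winkler [5]. Routing pairs through common hubs comes from two-hop covers [18]. Our choice of hubs combines region growing [19] with Bourgain's sampling at a density inverse to ball size [20]. The least-norm correction in Lemma 5.6 is the usual dual certificate of sparse recovery [21].

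## 3 Hitting Times and Inner-Product Embeddings

Throughout, $G$ is connected, undirected and loopless, with $n\ge3$ vertices. Its edge weights are at least $1$, which can always be arranged by rescaling, and their sum is $M$. Logarithms are to base $2$, and $\widetilde O$ hides fixed powers of $\log M$. The entrywise product of matrices is written $\circ$.

### 3.1 Random Walks and the Resistive Embedding

Let $d_u$ be the weighted degree of $u$, and let $\pi_u=d_u/2M\ge 1/2M$ be its stationary probability. Write $H(u,v)$ for the expected time for the walk from $u$ to reach $v$, with $H(u,u)=0$. The commute time is
$$K(u,v)=H(u,v)+H(v,u)=2M\,\mathsf{Res}(u,v),$$
where $\mathsf{Res}$ is effective resistance [4]. Thus $1\le H(u,v)\le K(u,v)\le 2M^2$ for $u\ne v$.

Hitting times satisfy the triangle inequality. Moreover, let $A$ be a set of vertices, let $H(u,A)$ be the expected time to enter it, and let $\mu_u$ be the distribution of the entry point. The strong Markov property gives
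$$H(u,v)=H(u,A)+\sum_{y\in A}\mu_u(y)H(y,v)\qquad (v\in A).\tag{1}$$

Let $\mathbf r_v$ be the resistive embedding, which satisfies $\|\mathbf r_u-\mathbf r_v\|^2=\mathsf{Res}(u,v)$, and let $\mathbf p=\sum_u\pi_u\mathbf r_u$. Put $x_v=\sqrt{2M}(\mathbf r_v-\mathbf p)$. Lemmas 3.2 and 4.3 of [1] state that
$$K(u,v)=\|x_u-x_v\|^2,\qquad H(u,v)=\langle x_v-x_u,\,x_v\rangle.\tag{2}$$
We call $a(v)=\|x_v\|^2$ the *depth* of $v$, and we set $\Gamma_w(u,v)=\langle x_u-x_w,\,x_v-x_w\rangle$. The following identities are standard.

**Lemma 3.1.** *For all vertices $u,v,w$:*

*(a) $H(u,v)-H(v,u)=a(v)-a(u)$, and $0\le a(v)\le 2M^2$.*

*(b) $\Gamma_w(u,v)=H(u,w)+H(w,v)-H(u,v)\ge0$.*

*(c) $H(u,w)=\sum_y\pi_y\Gamma_w(u,y)$. In particular, $H(u,w)\ge K(u,w)/2M$.*

A proof is included in Appendix A.

### 3.2 Embedding Dimension

**Definition 3.2.** For $\kappa\ge1$, let $\dim_\kappa(G)$ be the least $k$ for which there are maps $f,g:V\to\mathbb R^k$ with
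$$H(u,v)\le\langle f(u),g(v)\rangle\le\kappa H(u,v)\qquad\text{for all }u\ne v.$$

Equivalently, $\dim_\kappa(G)$ is the least rank of a matrix satisfying these inequalities. It is at most $n$. After rescaling, relative error $\epsilon<1$ corresponds to $\kappa=(1+\epsilon)/(1-\epsilon)$.

The definition covers the estimator $2M\langle\widehat{\mathbf r}_v-\widehat{\mathbf r}_u,\widehat{\mathbf r}_v-\widehat{\mathbf p}\rangle$ of [1], whose rank is at most $k+1$ for any $k$-dimensional vectors $\widehat{\mathbf r}_v$. It also covers squared distances with arbitrary source and target biases, which have rank at most $k+2$. By Lemma 3.1(c), a random projection of the commute-time embedding achieves $\kappa=O(M)$ in dimension $O(\log n)$.

*Remark 3.3.* There is little room to improve [1] while keeping its additive guarantee. On the complete graph, an approximation $\widehat H$ with error $\epsilon H_{\max}$ on all pairs, diagonal included, makes $\mathbf 1\mathbf 1^T-\widehat H/(n-1)$ an entrywise $\epsilon$-perturbation of the identity. For $n^{-1/2}\le\epsilon<1/4$, such a matrix has rank $\Omega(\log n/(\epsilon^2\log(1/\epsilon)))$ by [13].

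### 3.3 Bounded Factorizations

The factorization norm $\gamma_2(X)$ is the minimum of $\max_u\|\alpha_u\|\cdot\max_v\|\beta_v\|$ over all representations $X(u,v)=\langle\alpha_u,\beta_v\rangle$. It is subadditive, and we need two further properties, proved in Appendix A.

**Lemma 3.4.** *Let $X$ have at most $n$ rows and columns.*

*(a) Suppose $X=\sum_iX_i$ with $\gamma_2(X_i)\le\gamma$. If each row is nonzero in at most $p$ summands and each column in at most $q$, then $\gamma_2(X)\le\gamma\sqrt{pq}$.*

*(b) For every $\eta>0$, some matrix of rank $O(\gamma_2(X)^2\eta^{-2}\log n)$ is entrywise within $\eta$ of $X$.*

## 4 Lower Bounds on the Dimension

On a pendant path, walking away from the tip is much faster than walking towards it. Any relative approximation of $H$ therefore contains a nearly triangular submatrix.

### 4.1 Nearly Triangular Matrices

The next lemma puts only a weak bound on the entries below the diagonal. This is what allows it to tolerate multiplicative error.

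**Lemma 4.1.** *Let $B$ be a real $s\times s$ matrix and let $Q\ge2$. Suppose that $B_{ii}\ge1$ for all $i$, that $|B_{ij}|\le Q$ for all $i,j$, and that $|B_{ij}|\le 1/(2\sqrt s)$ for $j>i$. Then $\operatorname{rank}B\ge s/\log(2Qs)$.*

*Proof.* Let $r=\operatorname{rank}B$. We may assume $r\le s/2$. Let $T$ be the lower triangular part of $B$, including the diagonal, and let $\sigma_1\ge\dots\ge\sigma_s$ be its singular values. Then $\det T\ge1$ and $\sigma_1\le Qs$. The Eckart–Young theorem gives
$$\sum_{i>r}\sigma_i^2\le\|T-B\|_F^2\le\frac{s^2}{2}\cdot\frac1{4s}\le\frac{s-r}{4}.$$
By the inequality of arithmetic and geometric means, $\prod_{i>r}\sigma_i\le2^{-(s-r)}$. Hence $1\le\det T\le(Qs)^r2^{-(s-r)}$, which rearranges to $s\le r\log(2Qs)$. ∎

### 4.2 Hitting Times Between All Pairs

A *pendant path of length $\ell$* is a path $v_0,\dots,v_\ell$ of unit-weight edges such that $v_0,\dots,v_{\ell-1}$ have no other edges.

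**Theorem 4.2.** *If $G$ has a pendant path of length $\ell$, then for every $\kappa\ge1$,*
$$\dim_\kappa(G)\ \ge\ \frac1{\log M}\min\left\{\left\lfloor\frac{\ell+1}2\right\rfloor,\ \left\lfloor\Big(\frac M{8\kappa}\Big)^{2/5}\right\rfloor\right\}.$$

*Proof.* Let $s$ be the minimum in the statement, and assume $s\ge1$. Then $2s-1\le\ell$ and $8\kappa s^{5/2}\le M$.

The numbers $h_i=H(v_i,v_{i+1})$ satisfy $h_0=1$ and $h_i=h_{i-1}+2$. Since the edges of the path are bridges, for $i<j$ we obtain
$$H(v_i,v_j)=j^2-i^2,\qquad K(v_i,v_j)=2M(j-i).$$
Given $f,g$ as in Definition 3.2, define the nonnegative matrix
$$B_{ij}=\frac1M\big\langle f(v_{2i-1}),\,g(v_{2j-2})\big\rangle\qquad(1\le i,j\le s).$$
The two vertices in each entry are distinct, so the approximation guarantee applies. It gives three bounds.

- On the diagonal, $B_{ii}\ge(2M-(4i-3))/M\ge1$.
- For $j>i$, the walk moves away from the tip, so $B_{ij}\le4\kappa s^2/M\le1/(2\sqrt s)$.
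- Every entry is at most $4\kappa s$, because $H\le K\le4Ms$ on these pairs.

Apply Lemma 4.1 with $Q=4\kappa s$, and note that $2Qs\le M$. ∎

### 4.3 Hitting Times Along Edges

We can make the pairs in this argument adjacent. The idea is to strengthen the path until the added edges are rarely used.

**Theorem 4.3.** *For every $\kappa\ge1$ and integer $M\ge2$, there is a connected simple unweighted graph with $M$ edges and the following property. Any $f,g:V\to\mathbb R^k$ that satisfy the inequalities of Definition 3.2 on all ordered pairs of adjacent vertices have*
$$k=\Omega\big((M/\kappa^2)^{1/7}/\log M\big).$$

*Proof.* Let $s$ be the largest positive integer such that
$$M\ge576\,\kappa\,t\,s^{5/2},\qquad\text{where }t=\lceil1536\,\kappa\,s^{9/2}\rceil.$$
If there is none, then $M/\kappa^2=O(1)$ and the claim is trivial. Otherwise $s=\Omega((M/\kappa^2)^{1/7})$.

Put $N=2s$ and take vertices $v_0,\dots,v_{N-1}$. Join consecutive vertices by $t$ internally disjoint paths of length two. Also join every pair $v_i,v_j$ by an edge, called a *shortcut*. This *core* has at most $3tN\le M$ edges. Attach a path at $v_{N-1}$ to bring the total to $M$.

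Each $v_i$ has degree at most $3t$. Together with Rayleigh monotonicity, this gives
$$\frac1{3t}\le\mathsf{Res}(v_i,v_j)\le\frac{2N}t\qquad(i\ne j).\tag{3}$$

Fix $i<j$. Let $\varphi$ be the voltage of the unit current from $v_i$ to $v_j$, normalized by $\varphi(v_j)=0$. We use three standard facts [6, Chapter 2]:

- The walk from $v_i$ visits $y$ an expected $d_y\varphi(y)$ times before hitting $v_j$.
- $0\le\varphi\le\mathsf{Res}(v_i,v_j)$.
- $\varphi(y)=\Pr_{v_i}[\text{hit }y\text{ before }v_j]\cdot\mathsf{Res}(y,v_j)$.

The expected number of shortcuts traversed before hitting $v_j$ is therefore at most $N^2\cdot2N/t$. If $j<N-1$, the walk must use a shortcut to reach $v_{N-1}$ before $v_j$. Hence $\varphi(v_{N-1})\le4N^4/t^2$, a bound that also holds when $j=N-1$. The attached path carries no current, so $\varphi$ is constant on it.

Now $H(v_i,v_j)$ is the sum of $\varphi(y)+\varphi(y')$ over all edges $yy'$. Summing separately over the core and the attached path gives
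$$H(v_i,v_j)\le12N^2+\frac{8MN^4}{t^2}\le\frac{\lambda}{2\kappa\sqrt s},\qquad\text{where }\lambda=\frac M{3t}.$$
The second inequality follows from the choice of $s$ and $t$. By (3), $2\lambda\le K(v_i,v_j)\le24s\lambda$, so $H(v_j,v_i)\ge\lambda$.

The matrix $B_{ij}=\langle f(v_{2i-1}),g(v_{2j-2})\rangle/\lambda$, for $1\le i,j\le s$, involves only adjacent pairs. It satisfies Lemma 4.1 with $Q=24\kappa s$. Since $2Qs\le M$, we get $k\ge s/\log M$. ∎

## 5 A Matching Construction

We first show how to approximate the indicator that a hitting time exceeds a scale $\delta$, and then combine the scales.

The exponent comes from a balance. Ignoring logarithms, $k$ dimensions allow us to approximate this indicator with error $k^{-1/2}$ while making $k$ entries in each row exact. The entries needing exact treatment are those with $H(u,v)\lesssim k^{-1/2}\delta$. Once equivalent columns are merged, a row has only about $\sqrt{Mk^{-1/2}}$ of them. This is at most $k$ when $k\ge M^{2/5}$.

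Put $b=12\log n$. In Sections 5.1–5.3, fix a scale $\delta\ge1/(2b)$ and define
$$\mathrm{Out}(u)=\{v:H(u,v)\le\delta\},\qquad\mathrm{lev}(v)=\lfloor a(v)/\delta\rfloor.$$
We call $\mathrm{lev}(v)$ the *level* of $v$. Levels are integers between $0$ and $4bM^2$.

### 5.1 Vertices That Are Hit Early

Vertices that are reached quickly from a common source are also reached quickly from one another, in order of decreasing depth.

**Lemma 5.1.** *If $a(v)\ge a(v')$, then $H(v,v')\le H(u,v)+H(u,v')$ for every $u$.*

*Proof.* Assume $v\ne v'$ and apply (1) with $A=\{v,v'\}$. Using Lemma 3.1(a),
$$H(u,v')\ge\mu_u(v)H(v,v'),\qquad H(u,v)\ge\mu_u(v')H(v',v)\ge\mu_u(v')H(v,v').$$
Add the two inequalities. ∎

The next lemma is the source of the dependence on $M$.

**Lemma 5.2.** *For every $u$ and $0<\theta\le1$, the vertices $v$ with $H(u,v)\le\theta\delta$ occupy at most $3+2\sqrt{\theta M}$ levels.*

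*Proof.* Suppose they occupy $t\ge3$ levels. Choose representatives $v_0,\dots,v_{t-1}$ in increasing order of level, so that $a(v_i)-a(v_0)\ge(i-1)\delta$. By Lemma 3.1(a) and (b),
$$\Gamma_{v_0}(u,v_i)\ge H(v_0,v_i)-H(u,v_i)\ge a(v_i)-a(v_0)-\theta\delta\ge(i-2)\delta.$$
All terms of the sum in Lemma 3.1(c) are nonnegative, so
$$\theta\delta\ge H(u,v_0)\ge\frac{\delta}{2M}\sum_{i=2}^{t-1}(i-2)\ge\frac{\delta(t-3)^2}{4M}.\qquad∎$$

Vertices on the same level may lie in unrelated parts of the graph. We distinguish them by a second label.

**Lemma 5.3.** *One can assign a leader $z(v)\in V$ to each vertex $v$ so that $H(z(v),v)\le2\delta\log n$ and, for every $u$, the vertices of $\mathrm{Out}(u)$ have $O(\log^3n)$ distinct leaders.*

We defer the proof to Appendix A.

### 5.2 Covering the Close Pairs

**Definition 5.4.** The *cell* of $v$ is the pair $(z(v),\mathrm{lev}(v))$. Let $P_\delta$ be the set of pairs $(u,v)$ for which some $v'\in\mathrm{Out}(u)$ has $z(v')=z(v)$ and $\mathrm{lev}(v')\ge\mathrm{lev}(v)$. Let $F_\delta=\mathbf 1\mathbf 1^T-\mathbf 1_{P_\delta}$ be the indicator matrix of the remaining pairs.

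Column $v$ of $F_\delta$ depends only on the cell of $v$.

**Lemma 5.5.** *The set $P_\delta$ contains every pair with $H(u,v)\le\delta$, and every pair in $P_\delta$ has $H(u,v)\le b\delta$. Moreover,*
$$\gamma_2(F_\delta)=\widetilde O(1),\qquad\gamma_2(H\circ\mathbf 1_{P_\delta})=\widetilde O(\delta).$$

*Proof.* The first assertion follows by taking $v'=v$. For the others, we partition $P_\delta$ into rectangles and find a hub for each.

*Rectangles.* For each leader $z$ occurring in $\mathrm{Out}(u)$, let $t(u,z)$ be the largest level of a vertex of $\mathrm{Out}(u)$ with that leader. Use the binary expansion of $t(u,z)+1$ to split $\{0,\dots,t(u,z)\}$ into $O(\log M)$ dyadic intervals. For a leader $z$ and a dyadic interval $I$, put
$$U=\{u: I\text{ occurs in the splitting for }(u,z)\},\qquad W=\{v:z(v)=z,\ \mathrm{lev}(v)\in I\}.$$
The nonempty rectangles $U\times W$ partition $P_\delta$. By Lemma 5.3, each row meets $O(\log^4M)$ of them. Each column meets $O(\log M)$. Lemma 3.4(a) and subadditivity now give $\gamma_2(F_\delta)=\widetilde O(1)$.

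*Hubs.* Fix a rectangle and let $w$ be a deepest vertex of $W$. Write $\rho=2\delta\log n$ and $\Delta=b\delta/2$, so that $\Delta\ge2\rho+2\delta$. We claim that
$$H(u,w)\le\Delta\quad(u\in U),\qquad H(w,v)\le\Delta\quad(v\in W).\tag{4}$$
For $v\in W$, Lemma 5.1 with source $z$ gives $H(w,v)\le2\rho$.

For $u\in U$, take $v'\in\mathrm{Out}(u)$ with leader $z$ and level $t(u,z)$. Then $a(v')\ge a(w)-\delta$. If $a(v')\ge a(w)$, Lemma 5.1 gives $H(v',w)\le2\rho$. Otherwise it gives $H(w,v')\le2\rho$, and then $H(v',w)\le2\rho+\delta$ by Lemma 3.1(a). In both cases $H(u,w)\le2\rho+2\delta$.

This proves (4). By the triangle inequality, $H\le b\delta$ on the rectangle.

*Factoring $H$ on a rectangle.* By Lemma 3.1(b),
$$H(u,v)=H(u,w)+H(w,v)-\Gamma_w(u,v).$$
The first two terms depend on one index each, so each has factorization norm at most $\Delta$. For the third, split $W$ into the $O(\log M)$ sets
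$$W_0=\{v\in W:K(v,w)\le2\Delta\},\qquad W_j=\{v\in W:2^j\Delta<K(v,w)\le2^{j+1}\Delta\}\quad(j\ge1).$$
Fix $j$, and let $\mu_u$ be the entry distribution from $u$ into $A=W_j\cup\{w\}$. For $v\in W_j$, apply (1) to both $H(u,w)$ and $H(u,v)$. The term $H(u,A)$ cancels, leaving
$$\Gamma_w(u,v)=\sum_{y\in A}\mu_u(y)\Gamma_w(y,v)=\Big\langle\sum_{y\in W_j}\mu_u(y)(x_y-x_w),\ x_v-x_w\Big\rangle.\tag{5}$$

If $j\ge1$, every $y\in W_j$ has $H(y,w)=K(y,w)-H(w,y)\ge2^{j-1}\Delta$. Equations (1) and (4) then give $\mu_u(W_j)\le2^{1-j}$. This inequality is trivial for $j=0$.

By (2), the two vectors in (5) have norms at most $2^{1-j}\sqrt{2^{j+1}\Delta}$ and $\sqrt{2^{j+1}\Delta}$. Their product is $4\Delta$, so $H$ has factorization norm at most $6\Delta$ on $U\times W_j$. Applying Lemma 3.4(a) to all these smaller rectangles gives $\gamma_2(H\circ\mathbf 1_{P_\delta})=\widetilde O(\delta)$. ∎

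### 5.3 Making the Small Entries Exact

A few prescribed entries in each row of an additive approximation can be made exact at little cost.

**Lemma 5.6.** *Let $X$ have at most $n$ rows and columns, let $\eta>0$ and $s\ge1$, and let $S_u$ be a set of at most $s$ columns for each row $u$. There is a matrix $\widehat X$ of rank $O((s+\gamma_2(X)^2\eta^{-2})\log n)$ such that $X\le\widehat X\le X+\eta$ entrywise and $\widehat X(u,v)=X(u,v)$ whenever $v\in S_u$.*

The proof appears in Appendix A. Combining this with Lemma 5.2 gives an error proportional to the hitting time itself.

**Lemma 5.7.** *For every $\tau>0$, there is a matrix $\widehat F_\delta$ of rank $\widetilde O(1+(M/\tau)^{2/5}+\tau^{-2})$ such that, for all $u,v$,*
$$0\le\widehat F_\delta(u,v)-F_\delta(u,v)\le\tau\,\frac{H(u,v)}\delta.$$

*Proof.* Put $\theta=\min\{1,(\tau^4M)^{-1/5}\}$ and $\eta=\tau\theta$. Keep one column of $F_\delta$ for each nonempty cell. Let $S_u$ consist of the cells containing a vertex $v$ with $H(u,v)\le\theta\delta$. By Lemmas 5.2 and 5.3,
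$$|S_u|=\widetilde O(1+\sqrt{\theta M}).$$
Apply Lemma 5.6, and then copy each column to all vertices of its cell. The error is zero when $H(u,v)\le\theta\delta$. Otherwise it lies between $0$ and $\tau\theta\le\tau H(u,v)/\delta$.

By Lemma 5.5, the rank is $\widetilde O(1+\sqrt{\theta M}+(\tau\theta)^{-2})$. If $\theta<1$, the last two terms both equal $(M/\tau)^{2/5}$. If $\theta=1$, both are at most $\tau^{-2}$. ∎

### 5.4 Combining the Scales

**Theorem 5.8.** *Let $G$ be a connected undirected graph whose edge weights are at least $1$ and sum to $M$.*

*(a) For every $0<\epsilon<1$, there is a matrix $\widehat H$ of rank $\widetilde O(M^{2/5}\epsilon^{-12/5}+\epsilon^{-4})$ with $|\widehat H(u,v)-H(u,v)|\le\epsilon H(u,v)$ for all $u,v$.*

*(b) For every $2\le\kappa\le M$, we have $\dim_\kappa(G)=\widetilde O((M/\kappa)^{2/5})$.*

*Proof.* Let $\delta_j=b^{j-1}/2$ for $j\ge0$, and let $J=O(\log M)$ be the first index with $\delta_J\ge2M^2$. Write $P_j$, $F_j$ and $\widehat F_j$ for the objects constructed at scale $\delta_j$, using a common value of $\tau$ chosen below.

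By Lemma 5.5, the sets $P_0\subseteq P_1\subseteq\dots\subseteq P_J$ are nested. The set $P_0$ is the diagonal, since $\delta_1<1$, and $P_J=V\times V$. For $u\ne v$, let $j^*\ge1$ be the first index with $(u,v)\in P_{j^*}$. Then $F_j(u,v)=1$ exactly when $j<j^*$, and
$$\delta_{j^*-1}<H(u,v)\le\delta_{j^*+1}.\tag{6}$$

(a) Take $\tau=\epsilon/(8Jb^2)$. For $1\le j\le J$, Lemmas 5.5 and 3.4(b) give a matrix $B_j$ of rank $\widetilde O(\epsilon^{-2})$ that is entrywise within $\epsilon\delta_{j-1}/2$ of $H\circ\mathbf 1_{P_j}$. All entries of $B_j$ have absolute value at most $2\delta_{j+1}$. Define
$$\widehat H=\sum_{j=1}^J(\widehat F_{j-1}-\widehat F_j)\circ B_j.$$
Rank is submultiplicative under entrywise products, so Lemma 5.7 gives the claimed rank. The same lemma shows that $\widehat H$ vanishes on the diagonal.

Fix $u\ne v$. If each $\widehat F_j$ is replaced by $F_j$, the $(u,v)$ entry of the sum becomes $B_{j^*}(u,v)$. By (6), this is within $\epsilon H(u,v)/2$ of $H(u,v)$. The replacement itself changes the entry by at most
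$$\sum_{j=1}^J\tau H(u,v)\Big(\frac1{\delta_{j-1}}+\frac1{\delta_j}\Big)2\delta_{j+1}\le4Jb^2\tau H(u,v)=\frac\epsilon2H(u,v).$$

(b) If $\kappa<4b^2$, use part (a) with $\epsilon=1/3$ and multiply by $3/2$. The rank is $\widetilde O(M^{2/5})$, which is $\widetilde O((M/\kappa)^{2/5})$ in this range.

Otherwise take $\tau=\kappa/(2Jb^2)$ and define
$$\widehat H=\sum_{j=0}^{J-1}\delta_{j+2}\widehat F_j.$$
Its rank is $\widetilde O((M/\kappa)^{2/5})$. For $u\ne v$, the sum $\sum_j\delta_{j+2}F_j(u,v)$ lies between $\delta_{j^*+1}$ and $2\delta_{j^*+1}$. By (6), it therefore lies between $H(u,v)$ and $2b^2H(u,v)$. Passing to $\widehat F_j$ adds a nonnegative amount of at most $Jb^2\tau H(u,v)=\kappa H(u,v)/2$. Since $2b^2\le\kappa/2$, we obtain $H\le\widehat H\le\kappa H$. ∎

**Corollary 5.9.** *Let $2\le\kappa\le M$. Up to factors polylogarithmic in $M$, the maximum of $\dim_\kappa(G)$ is:*

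*(a) $(M/\kappa)^{2/5}$ over connected unweighted graphs with $M$ edges;*

*(b) $(M/\kappa)^{2/5}$ over connected simple unweighted graphs with $n$ vertices and $M$ edges, for $n-1\le M\le n^2/8$;*

*(c) $\min\{n,(M/\kappa)^{2/5}\}$ over connected $n$-vertex graphs with weights at least $1$ and total weight $M\ge n-1$.*

*In particular, the maximum of $\dim_2(G)$ over connected simple unweighted $n$-vertex graphs is $n^{4/5}$, up to polylogarithmic factors.*

*Proof.* The upper bounds follow from Theorem 5.8 and $\dim_\kappa(G)\le n$. For the lower bounds, combine $\dim_\kappa(G)\ge1$ with Theorem 4.2 on the following graphs.

- For (a), take a path with $M$ edges.
- For (b), attach a pendant path of length $\lfloor n/2\rfloor$ to a connected simple graph with $\lceil n/2\rceil$ vertices and $M-\lfloor n/2\rfloor$ edges.
- For (c), take an $n$-vertex path whose last edge has weight $M-n+2$ and whose other edges have weight $1$.

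For the final statement, use (b) with $M=\lfloor n^2/8\rfloor$, and Theorem 5.8 with $M\le n^2$. ∎

## 6 Conclusions

The additive guarantee for hitting times in [1] cannot be upgraded to a constant-factor guarantee by any inner-product embedding of polylogarithmic dimension, even if only the edge features are needed. For all pairs, the worst-case trade-off between dimension and approximation factor is determined up to logarithms by the exponent $2/5$.

Two questions remain open. For edges alone, our bounds place the exponent between $1/7$ and $2/5$. Also, our construction starts from the exact hitting times, and we do not know whether embeddings of the optimal dimension can be computed in time close to the size of the input and output.

## References

[1] A. Velingker, A. K. Sinop, I. Ktena, P. Veličković and S. Gollapudi. Affinity-aware graph networks. arXiv:2206.11941, 2022. Statement numbers refer to the June 2022 version.

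[2] D. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.*, 2011.

[3] P. Tetali. Random walks and the effective resistance of networks. *J. Theoret. Probab.*, 1991.

[4] A. Chandra, P. Raghavan, W. Ruzzo, R. Smolensky and P. Tiwari. The electrical resistance of a graph captures its commute and cover times. *Comput. Complexity*, 1996.

[5] D. Coppersmith, P. Tetali and P. Winkler. Collisions among random walks on a graph. *SIAM J. Discrete Math.*, 1993.

[6] R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

[7] A. Jambulapati and A. Sidford. Efficient $\widetilde O(n/\epsilon)$ spectral sketches for the Laplacian and its pseudoinverse. arXiv:1711.00571.

[8] R. V. Dwaraknath, I. Karmarkar and A. Sidford. Towards optimal effective resistance estimation. arXiv:2306.14820.

[9] M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. Sidford and A. Vladu. Faster algorithms for computing the stationary distribution, simulating random walks, and more. arXiv:1608.03270.

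[10] T. Haris, F. Spaeh, S. Dragazis and C. Tsourakakis. Estimating hitting times locally at scale. arXiv:2511.04343.

[11] Means of hitting times for random walks on graphs: connections, computation, and optimization. arXiv:2412.11160.

[12] J. Flora, M. Black, W.-K. Wong and A. Nayyeri. Understanding truncated positional encodings for graph neural networks. arXiv:2606.13671.

[13] N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.*, 2009.

[14] T. Lee and A. Shraibman. An approximation algorithm for approximation rank. *CCC*, 2009.

[15] N. Alon, T. Lee, A. Shraibman and S. Vempala. The approximate rank of a matrix and its algorithmic applications. *STOC*, 2013.

[16] P. Gokhale, P. Indyk, Y. Liu, S. Silwal, T. C. Wang and H. Xu. Compact geometric representations of hierarchies. arXiv:2606.18520.

[17] R. Jayaram, H. Lin, V. Mirrokni and D. P. Woodruff. Near-optimal dimension lower bounds for single-vector embeddings of maximum inner product similarity. arXiv:2607.20393.

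[18] E. Cohen, E. Halperin, H. Kaplan and U. Zwick. Reachability and distance queries via 2-hop labels. *SIAM J. Comput.*, 2003.

[19] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM*, 1999.

[20] J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel J. Math.*, 1985.

[21] J.-J. Fuchs. On sparse representations in arbitrary redundant bases. *IEEE Trans. Inform. Theory*, 2004.

[22] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

## A Omitted Proofs

**Lemma A.1 (Restatement of Lemma 3.1).** *We have (a) $H(u,v)-H(v,u)=a(v)-a(u)$ and $0\le a(v)\le2M^2$; (b) $\Gamma_w(u,v)=H(u,w)+H(w,v)-H(u,v)\ge0$; and (c) $H(u,w)=\sum_y\pi_y\Gamma_w(u,y)\ge K(u,w)/2M$.*

*Proof.* Equation (2) says that $H(u,v)=a(v)-\langle x_u,x_v\rangle$. This gives the identities in (a) and (b), and nonnegativity in (b) is the triangle inequality.

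Since $\sum_y\pi_yx_y=0$, we have $a(v)=\sum_u\pi_uH(u,v)\le2M^2$. For the same reason,
$$\sum_y\pi_y\Gamma_w(u,y)=\langle x_u-x_w,-x_w\rangle=H(u,w).$$
The term $y=u$ contributes $\pi_uK(u,w)$, and all other terms are nonnegative. ∎

**Lemma A.2 (Restatement of Lemma 3.4).** *(a) A sum of matrices with $\gamma_2\le\gamma$, in which each row is nonzero at most $p$ times and each column at most $q$ times, has $\gamma_2\le\gamma\sqrt{pq}$. (b) A matrix $X$ with at most $n$ rows and columns has an entrywise $\eta$-approximation of rank $O(\gamma_2(X)^2\eta^{-2}\log n)$.*

*Proof.* (a) Factor each summand using vectors of squared norm at most $\gamma$, taking the zero vector for each zero row or column. Concatenate these factorizations. The resulting row vectors have squared norm at most $p\gamma$, and the column vectors at most $q\gamma$.

(b) Let $\gamma=\gamma_2(X)$. If $\eta\ge\gamma$, use the zero matrix. Otherwise factor $X$ using vectors of squared norm at most $\gamma$, and put $\epsilon=\eta/\gamma$. A Johnson–Lindenstrauss projection to $O(\epsilon^{-2}\log n)$ dimensions changes each $\langle\alpha_u,\beta_v\rangle$ by at most $\frac\epsilon2(\|\alpha_u\|^2+\|\beta_v\|^2)\le\eta$; see [1, Corollary 4.2]. ∎

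**Lemma A.3 (Restatement of Lemma 5.3).** *There is a map $z:V\to V$ with $H(z(v),v)\le2\delta\log n$ for all $v$ and $|z(\mathrm{Out}(u))|=O(\log^3n)$ for all $u$.*

*Proof.* Put $\mathrm{In}_i(v)=\{y:H(y,v)\le2i\delta\}$, so that $\mathrm{In}_0(v)=\{v\}$. For each $v$, choose an integer $0\le i\le\log n$ with
$$|\mathrm{In}_{i+1}(v)|\le2|\mathrm{In}_i(v)|.$$
Such an integer exists, since otherwise these sets would grow beyond $n$ vertices. Choose $k$ with $2^k\le|\mathrm{In}_i(v)|<2^{k+1}$, and call $(i,k)$ the *type* of $v$. There are $O(\log^2n)$ types.

For each $k$, form a set $Z_k$ by including every vertex independently with probability $\min\{1,3\cdot2^{-k}\ln n\}$. Let $v$ have type $(i,k)$. The probability that $Z_k$ misses $\mathrm{In}_i(v)$ is at most $n^{-3}$. The expectation of $|Z_k\cap\mathrm{In}_{i+1}(v)|$ is at most $12\ln n$, so by the Chernoff bound this count exceeds $72\ln n$ with probability at most $n^{-3}$.

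By a union bound, we can fix the sets $Z_k$ so that neither event occurs for any $v$. Let $z(v)$ be any element of $Z_k\cap\mathrm{In}_i(v)$. Then $H(z(v),v)\le2\delta\log n$.

Now fix $u$ and a type $(i,k)$ occurring in $\mathrm{Out}(u)$. Let $v_0$ have the smallest depth among the vertices of this type in $\mathrm{Out}(u)$. For any such vertex $v$, Lemma 5.1 gives $H(v,v_0)\le2\delta$. Hence $H(z(v),v_0)\le2(i+1)\delta$, and $z(v)\in Z_k\cap\mathrm{In}_{i+1}(v_0)$. Each type therefore contributes $O(\log n)$ leaders. ∎

**Lemma A.4 (Restatement of Lemma 5.6).** *Let $X$ have at most $n$ rows and columns, and prescribe a set $S_u$ of at most $s$ columns for each row $u$, where $s\ge1$. For $\eta>0$, some matrix $\widehat X$ of rank $O((s+\gamma_2(X)^2\eta^{-2})\log n)$ satisfies $X\le\widehat X\le X+\eta$ and agrees with $X$ on all prescribed entries.*

*Proof.* Apply Lemma 3.4(b) with error $\eta/8$, and add $\eta/2$ to every entry. This gives a matrix $Y$ of rank $1+O(\gamma_2(X)^2\eta^{-2}\log n)$ with
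$$3\eta/8\le Y-X\le5\eta/8.$$

Let $k=\lceil Cs\log n\rceil$ for a large absolute constant $C$. Give each column $v$ an independent standard Gaussian vector $\xi_v\in\mathbb R^k$.

Fix a row $u$ with $S_u\neq\emptyset$, and consider the matrix with rows $\xi_v$, $v\in S_u$. By [22, Theorem II.13], its least singular value is at least $\sqrt k-\sqrt s-t$ except with probability $e^{-t^2/2}$. Taking $t=\sqrt k/4$, it is at least $\sqrt k/2$ except with probability $e^{-k/32}$. On this event, the least-norm solution $y_u$ of
$$\langle y_u,\xi_v\rangle=X(u,v)-Y(u,v)\qquad(v\in S_u)$$
satisfies $\|y_u\|\le2\eta\sqrt{s/k}$. If $S_u$ is empty, put $y_u=0$.

For $v\notin S_u$, the vector $\xi_v$ is independent of $y_u$. Given the bound on $\|y_u\|$, the Gaussian tail bound yields
$$\Pr\big[|\langle y_u,\xi_v\rangle|>\eta/4\big]\le2e^{-k/(128s)}.$$
For large $C$, a union bound over rows and columns shows that, with positive probability, none of these failures occurs.

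Set $\widehat X(u,v)=Y(u,v)+\langle y_u,\xi_v\rangle$. This matrix has rank at most $\operatorname{rank}Y+k$. It equals $X$ on the prescribed entries, and on all other entries $\eta/8\le\widehat X-X\le7\eta/8$. ∎
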